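# The Worst-Case Growth Order of Smooth Infeasibility Measures for Semialgebraic Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** In optimization with least constraint violation, the violation of a conic constraint is measured by the distance to the cone. For convex constraints, the Euclidean distance gives quadratic growth around the least shift, but it is usually not twice differentiable. Another norm can give more derivatives at the price of a higher growth order. For nonlinear and semidefinite programming, every order above $r$ is compatible with $C^r$ smoothness. This paper determines the worst-case price for semialgebraic cones up to a constant factor. Firstly, for each $m\ge5$, we construct one affine constraint, with a second-order cone representable cone in $\mathbb R^m$, whose growth order is at least $(m-4)(r-2)$ in every norm that makes its violation $C^r$. Secondly, for every semialgebraic closed convex cone in $\mathbb R^m$, every integer $r\ge2$ and every $p>2+\frac52m(r-2)$, we construct a $C^r$ infeasibility measure with growth order $p$ for convex constraints. Thus two derivatives cost arbitrarily little in every dimension, whereas $r\ge3$ derivatives cost order $\Theta(mr)$ in the worst case.

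**Key words**: least constraint violation, infeasibility measure, growth condition, semialgebraic cone, Minkowski sum.

## 1 Introduction

Let $K\subset\mathbb R^m$ be a closed convex cone. The problem of minimizing $f(x)$ subject to $g(x)\in K$ may have no feasible point. Dai and Zhang [6] proposed to minimize $f$ instead over the solutions of the lower problem
$$
({\rm P_L})\qquad \min_{x,y}\ \|y\|\quad\text{s.t.}\quad g(x)+y\in K .
$$
The vector $y$ is called a shift. The constraint is called *convex* if the feasible set of $({\rm P_L})$ is convex.

For convex constraints and the Euclidean norm $|\cdot|$, their model becomes a problem with a Lipschitz equality constraint. They remark at the end of [6] that the underlying infeasibility measure lacks second derivatives even for smooth data. Later work on the augmented Lagrangian method [7, 1] keeps the Euclidean norm. One advantage of this norm is that a least shift $y^*$ and any feasible shift $y$ satisfy
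$$|y|^2\ge|y^*|^2+|y-y^*|^2 .$$
This makes the least shift unique, and it converts an error in the violation into an error in the shift. We ask how much of this inequality survives when the norm is changed to make the measure smoother.

Geometrically, the question concerns the boundary of $K+B$, where $B$ is the unit ball. Krantz and Parks [12] showed that $C^{1,\alpha}$ regularity passes from a summand to a Minkowski sum. Kiselman [10] and Boman [5] showed that higher smoothness can be lost. Belegradek and Jiang [2] studied whether rotating one summand restores it. In those examples both summands are constructed, at least up to rotation. Here the cone is fixed, and a lower bound must hold against every choice of $B$.

The following definition is that of [6], with an arbitrary norm allowed.

**Definition 1.1.** An *infeasibility measure* is a function $\theta(x)=\varrho({\rm dist}(g(x),K))$, where the distance is taken in a norm $\|\cdot\|$ on $\mathbb R^m$, and $\varrho:\mathbb R_+\to\mathbb R_+$ is continuous and strictly increasing with $\varrho(0)=0$.

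**Definition 1.2.** Let $(x^*,y^*)$ solve $({\rm P_L})$ and let $p\ge2$. The constraint has *growth order* $p$ if there is $c>0$ such that
$$
\|y\|^p\ge\|y^*\|^p+c\|y-y^*\|^p\quad\text{for all feasible }(x,y). \tag{1.1}
$$
For an integer $r\ge2$, let $p_r(K)$ be the infimum of those $p$ for which some norm has both of the following properties: ${\rm dist}(\cdot,K)$ is $C^r$ outside $K$, and every affine constraint with solvable $({\rm P_L})$ has growth order $p$.

Growth order $p$ implies every larger order.

A simple example shows the trade-off. Minimize $x_2$ subject to $x_1\le-1$, $x_1\ge1$ and $x_2\ge0$. The $\ell_p$ norm gives
$$\theta(x)=[1+x_1]_+^p+[1-x_1]_+^p+[-x_2]_+^p,$$
which is $C^r$ exactly when $p>r$. The optimizer with least violation is the origin. The minimizer of the penalty function $x_2+\gamma\theta(x)$ lies at distance $(\gamma p)^{-1/(p-1)}$ from it, so a smoother measure slows the convergence.

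For the orthant and the semidefinite cone, $p_r(K)=r$ in every dimension. We show that this fails for general cones. For $m\ge5$ and $r\ge2$,
$$
\max\{r,(m-4)(r-2)\}\ \le\ \sup_K p_r(K)\ \le\ 2+\tfrac52m(r-2), \tag{1.2}
$$
where $K$ ranges over the semialgebraic closed convex cones in $\mathbb R^m$.

Section 2 treats the standard cones. Section 3 constructs the example behind the lower bound in (1.2). Section 4 proves the upper bound, and Section 5 discusses what remains open.

## 2 Smooth Infeasibility Measures for Conic Constraints

We write $K^\circ$ for the polar cone and $\|\cdot\|_*$ for the dual norm. Positive constants $c,C$ may change from line to line. We shall use the following consequence of the mean value theorem.

**(E)** Let a continuous function vanish on a closed set and be $C^l$ outside it. If its derivatives of orders $1,\dots,l$ tend to zero at this set, then the function is $C^l$ and these derivatives vanish on the set.

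The first lemma explains why Definition 1.2 does not mention $\varrho$.

**Lemma 2.1.** *If $\varrho\circ{\rm dist}(\cdot,K)$ is $C^r$ on $\mathbb R^m$, then ${\rm dist}(\cdot,K)$ is $C^r$ outside $K$. If $K$ and the norm are semialgebraic, the converse holds with $\varrho(t)=t^N$ for large $N$.*

**Proof.** Restriction to a ray outside $K$ shows that $\varrho$ is $C^r$ on $(0,\infty)$. Hence $\varrho'(t_0)>0$ for some $t_0$. The distance is therefore $C^r$ near the level $t_0$, and by homogeneity everywhere outside $K$.

Conversely, the Łojasiewicz inequality bounds the derivatives of the distance, on the unit ball outside $K$, by a negative power of the distance. Apply (E) and homogeneity. $\square$

**Proposition 2.1.** *Let $K$ be neither a subspace nor a half-space, and let ${\rm dist}(\cdot,K)$ be $C^r$ outside $K$. Then some affine constraint with solvable $({\rm P_L})$ has no growth order $p\le r$. In particular $p_r(K)\ge r$.*

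**Proof.** The cone has a boundary point $a\notin-K$. Choose $\lambda\in K^\circ$ and $b$ with $\langle\lambda,a\rangle=0$ and $\|\lambda\|_*=\|b\|=\langle\lambda,b\rangle=1$. For $x\in\mathbb R$, put $g(x)=b+xa$ and $\varphi(x)={\rm dist}(g(x),K)$.

Then $\varphi\ge1$, with equality for $x\ge0$. Thus $y^*=-b$ is a least shift, and $\varphi(x)=1+o(|x|^r)$. For $x<0$, every feasible shift satisfies $\|y-y^*\|\ge|x|\,{\rm dist}(-a,K)$. So (1.1) gives $\varphi(x)^p-1\ge c|x|^p$, which forces $p>r$. $\square$

**Proposition 2.2.** *If $K$ is a nonnegative orthant or a semidefinite cone of dimension at least two, then $p_r(K)=r$.*

**Proof.** Take the $\ell_p$ or Schatten $p$-norm with $p>r$. Then ${\rm dist}(z,K)^p$ is the sum of $[-z_i]_+^p$ over the coordinates or eigenvalues of $z$. It is $C^r$ because $[-t]_+^p$ is; see [16] for matrices. The Clarkson–McCarthy inequality [14] states that
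$$\|\tfrac{y+y^*}2\|^p+\|\tfrac{y-y^*}2\|^p\le\tfrac12(\|y\|^p+\|y^*\|^p).$$
Since $(y+y^*)/2$ is a feasible shift, (1.1) follows. Proposition 2.1 gives the lower bound. $\square$

## 3 A Conic Constraint with Large Growth Order

Let $m\ge5$ and $n=m-4$. For $t\in[0,1]$ and $u\in[-1,1]^n$, with $u_0=0$, define
$$
h(t,u)=\sum_{l=1}^n\max_{|\lambda|\le3}\Big\{\lambda(u_l-tu_{l-1})+\frac{9-\lambda^2}{2}\,t^{2l-1}+2(t^2+u_{l-1}^2)\Big\}.
$$
Each expression in braces is convex in $(t,u)$. So $h$ is convex and Lipschitz, and $0\le h<15n$. Put
$$
\begin{aligned}
Q_0&=\{X=(t,u,\zeta):\ t\in[0,1],\ u\in[-1,1]^n,\ u_n\ge0,\ h(t,u)\le\zeta\le15n\},\\
Q&=\{a(1,X):\ 0\le a\le1,\ X\in Q_0\}\subset\mathbb R^{m-1},\\
K_m&=\{(z_0,z)\in\mathbb R\times\mathbb R^{m-1}:\ z_0+\langle z,P\rangle\le0\ \text{ for all }P\in Q\}.
\end{aligned}
$$
We consider the affine constraint
$$
g(x)=(1,x)\in K_m,\qquad x\in\mathbb R^{m-1}. \tag{3.1}
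$$
Since $0\in Q$, its feasible shifts are exactly the vectors $y$ with $y_0\le-1$. It is inconsistent, and $({\rm P_L})$ is solvable in every norm.

**Lemma 3.1.** *The cone $K_m$ is second-order cone representable, and hence semialgebraic.*

**Proof.** The $l$th term of $h$ equals
$$\min_v\Big\{\frac{v^2}{2s}+3\Big|\frac{s_+-s_-}2-v\Big|\Big\}+\frac32(s_++s_-)+\frac92s$$
at $s=t^{2l-1}$ and $s_\pm=\frac23(t^2+u_{l-1}^2)\pm(u_l-tu_{l-1})$. The displayed function is representable and nondecreasing in $s,s_+,s_-$, and the $s_\pm$ are convex quadratics. So $Q_0$ is representable.

Conic hulls of compact sets and polar cones preserve representability [3, Section 3.3]. For the polar, first restrict the representation to its minimal face and then use conic duality. $\square$

The function $h$ couples each $u_l$ stiffly to $u_{l-1}$. As a result, a very small tilt of $u_1$ detects the constraint $u_n\ge0$ at the other end of the chain. The next lemma makes this precise.

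Let $\tau\searrow0$ and $R=\tau^{n+1/2}$. Let $\bar u=\bar u(\tau)$ be any point with
$$|\bar u_l|\le\tau^{2l}\quad(l<n),\qquad \bar u_n=0. \tag{3.2}$$
The proof below shows that $h$ is smooth at $(\tau,\bar u)$. Define the affine function
$$\mathcal E(X)=\zeta-h(\tau,\bar u)-\langle\nabla h(\tau,\bar u),(t-\tau,u-\bar u)\rangle,$$
which is nonnegative on $Q_0$. We use scaled variables $(\sigma,v)$ given by
$$t=\tau+R\sigma,\qquad u_l=\bar u_l+\tau^{n+l}v_l,\qquad v_0=0.$$

**Lemma 3.2.** *Uniformly for bounded $(\sigma,v)$,*
$$
R^{-2}\mathcal E(t,u,h(t,u))\to2n\sigma^2+\frac12\sum_{l=1}^n(v_l-v_{l-1})^2. \tag{3.3}
$$
*Moreover, for every $\mu\in\mathbb R$,*
$$
\varphi_\tau(\mu):=R^{-2}\max_{X\in Q_0}\{\mu\tau^n(u_1-\bar u_1)-\mathcal E(X)\}\ \to\ \varphi(\mu):=\frac{n-1}{2n}\mu^2+\frac1{2n}[\mu]_+^2. \tag{3.4}
$$

**Proof.** For bounded $(\sigma,v)$ and small $\tau$, we have $t/\tau\to1$ and $|u_l-tu_{l-1}|<3t^{2l-1}$. With $\xi_l=t^{1/2-l}u_l$, this gives
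$$h=\frac12\sum_l(\xi_l-\xi_{l-1})^2+2nt^2+\frac92\sum_lt^{2l-1}+2\sum_lu_{l-1}^2 .$$
Here $|\xi|=O(\tau^{3/2})$. Consider the Hessian of $h/R^2$ in $(\sigma,v)$. The first sum contributes $O(|\xi|^2/\tau^2)$ to its $\sigma\sigma$ entry and $O(|\xi|/\tau)$ to its mixed entries, and both tend to zero. The last two sums contribute $O(\tau)$. Hence the Hessian converges to that of the right side of (3.3), which proves (3.3).

The tilt in (3.4) equals $R^2\mu v_1$. The functions being maximized are concave and converge locally uniformly to a strongly concave quadratic. Their maxima therefore converge to
$$\max\Big\{\mu v_1-\frac12\sum_l(v_l-v_{l-1})^2:\ v_n\ge0\Big\}.$$
The maximizer is $v_l=\mu$ if $\mu\ge0$, and $v_l=\mu(1-l/n)$ if $\mu<0$, for $1\le l\le n$. The value is $\varphi(\mu)$. $\square$

We now show that a norm with small growth order cannot remove the singularity of $\varphi$ at zero. The norm is not assumed to be semialgebraic or smooth.

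**Theorem 3.1.** *Let $r\ge3$, and let $\|\cdot\|$ be any norm for which $x\mapsto{\rm dist}((1,x),K_m)$ is $C^r$. If the constraint (3.1) has growth order $p$ in this norm, then $p\ge(m-4)(r-2)$.*

**Proof.** Suppose that $p<n(r-2)$. Define
$$k(P)=\|(1,P)\|_*,\qquad F(Y)=\max_{P\in Q}\{\langle Y,P\rangle-k(P)\},$$
and scale the norm so that $k(0)=1$.

*Step 1: the two hypotheses in dual form.* By duality,
$${\rm dist}((z_0,z),K_m)=\max_{P\in Q}\ [z_0+\langle z,P\rangle]_+/k(P).$$
This function equals one exactly when $z_0=-F(z)$. By homogeneity it is $C^r$ on $\{z_0>0\}$, where its $z_0$-derivative is positive. The implicit function theorem shows that $F$ is $C^r$ on $\{F<0\}$.

The least shift has the form $y^*=-(1,G_0)$ with $\|y^*\|=1$. Let $G\in\partial k(P)$ with $P$ small. There is a unit vector $(\alpha,G)$ with
$$\alpha+\langle G,P\rangle=k(P)\ge1+\langle G_0,P\rangle .$$
Thus $0\le1-\alpha\le|G-G_0||P|$, and in particular $\alpha\ge\frac12$. Applying (1.1) to the feasible shift $-(\alpha,G)/\alpha$ gives $|G-G_0|^p\le C(1-\alpha)$. Therefore
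$$|G-G_0|\le C|P|^{1/(p-1)}. \tag{3.5}$$

*Step 2: choice of a base point.* Put $b=\tau^{n(r-2)-1}$, so that $bR^2=\tau^{nr}$. Let $X$ range over the box $[0,1]\times[-1,1]^n\times[0,15n]$. By (3.5), all subgradients of $k$ at $b(1,X)$ lie within $\omega=Cb^{1/(p-1)}$ of $G_0$. Since $p<n(r-2)$, we have $\omega=o(\tau)$.

On this box, the function
$$\hat k(X)=k(b(1,X))/b-\langle G_0,(1,X)\rangle+\omega\zeta$$
is convex, $2\omega$-Lipschitz and nondecreasing in $\zeta$. Write $X(u)=(\tau,u,h(\tau,u))$. Then $\psi(u)=\hat k(X(u))$ is convex and $C\omega$-Lipschitz.

Let $\eta_l=nr\,\tau^{n+l}$ and consider the nonnegative second differences
$$\psi(u+\eta_le_l)+\psi(u-\eta_le_l)-2\psi(u).$$
For $l<n$, the integral over $|u_l|\le\tau^{2l}$ is at most $C\omega\eta_l^2$, so the mean is $O(\omega\tau^{2n})$. For $l=n$, the Lipschitz bound gives $O(\omega\tau^{2n})$ at every point. Since $\omega\tau^{2n}=o(R^2)$, some $\bar u$ satisfying (3.2) makes all $n$ second differences $o(R^2)$. Fix this $\bar u$.

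Let $\bar P=b(1,X(\bar u))$, take $\bar G\in\partial k(\bar P)$, and put
$$\mathcal D(P)=k(P)-k(\bar P)-\langle\bar G,P-\bar P\rangle\ge0.$$
Up to an affine function of $u$, the function $\psi$ equals
$$(\bar G_\zeta-G_{0,\zeta}+\omega)\,\mathcal E(X(u))+\mathcal D(b(1,X(u)))/b .$$
Both terms are nonnegative and vanish at $\bar u$. Their sum is convex, and it is $o(R^2)$ at the points $\bar u\pm\eta_le_l$. Hence
$$\mathcal D(b(1,X(u)))=o(bR^2)\quad\text{uniformly for }\textstyle\sum_l|v_l|\le nr. \tag{3.6}$$

Define vectors $\nu,e,e_0$ by their values on $P=a(1,X)$:
$$\langle\nu,P\rangle=-a\mathcal E(X),\qquad\langle e,P\rangle=a(u_1-\bar u_1),\qquad\langle e_0,P\rangle=a .$$
They remain bounded as $\tau\searrow0$. For $\bar Y=\bar G+\nu$ and any $V$,
$$
F(\bar Y+V)-F(\bar Y)=\max_{P=a(1,X)\in Q}\{\langle V,P\rangle-a\mathcal E(X)-\mathcal D(P)\}. \tag{3.7}
$$
Also $F(\bar Y)=\langle\bar G,\bar P\rangle-k(\bar P)\to-1$. So $\bar Y$ stays in a compact subset of $\{F<0\}$, and $\nabla F(\bar Y)=\bar P$.

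*Step 3: the direction $e_0$.* The function $\beta(s)=\langle e_0,\nabla F(\bar Y+se_0)\rangle$ is nonnegative and nondecreasing, and $\beta(0)=b$. Let $\ell=b^{1/(r-1)}$, so that $\tau^n\le\ell\to0$.

The function $s\mapsto\beta(\ell s)/b$ has a bounded derivative of order $r-1$ on $[-1,1]$, and it takes values in $[0,1]$ on $[-1,0]$. Its Taylor coefficients at zero are therefore bounded, and so is its first derivative on $[-1,1]$. Since $R^2=o(\ell)$, we obtain
$$F(\bar Y+se_0)-F(\bar Y)=sb\,(1+o(1))\quad\text{for }s=O(R^2). \tag{3.8}$$

*Step 4: the direction $e$.* For $\mu\in\{-r,\dots,0,1\}$, put
$$f_\tau(\mu)=\tau^{-nr}\,[F(\bar Y+\mu\tau^ne)-F(\bar Y)].$$
In (3.7), take $a=b$ and $X=X(u)$, where $v$ is the maximizer found in Lemma 3.2. Then (3.3) and (3.6) give $\liminf f_\tau(\mu)\ge\varphi(\mu)$.

For the reverse inequality, fix $\eta\in(0,1)$ and let $s=(1-\eta)R^2\varphi_\tau(\mu/(1-\eta))$. On $Q_0$ we have
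$$\mu\tau^n(u_1-\bar u_1)-(1-\eta)\mathcal E(X)\le s.$$
By (3.7) and (3.8),
$$
\tau^{nr}f_\tau(\mu)\le\max_Q\{as-\eta(a\mathcal E+\mathcal D)\}=\eta\,[F(\bar Y+\tfrac s\eta e_0)-F(\bar Y)]=sb\,(1+o(1)).
$$
Thus $\limsup f_\tau(\mu)\le\varphi(\mu)/(1-\eta)$. Letting $\eta\searrow0$ gives $f_\tau(\mu)\to\varphi(\mu)$.

Finally, take the finite difference of order $r+1$ at the nodes $-r,\dots,0,1$. For $f_\tau$ it tends to zero, because ${\rm D}^rF$ is uniformly continuous near the points $\bar Y$. For $\varphi$ it equals $1/(2n)$. This is a contradiction. $\square$

## 4 Smooth Infeasibility Measures with Nearly Optimal Growth Order

In this section all sets and maps that we construct are semialgebraic, and $x,y$ denote points of $\mathbb R^m$. A subset of $\mathbb R^j$ is *thin* if it is closed, semialgebraic and of dimension less than $j$. Let $d_E$ be the minimum of $1$ and the Euclidean distance to $E$, with $d_\emptyset=1$.

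We use the standard facts of [4]: semialgebraic choice, smoothness outside a thin set, polynomial growth, and $\dim(\bar A\setminus A)<\dim A$. We also use two further results.

**(A)** [13] A semialgebraic subset of $\mathbb R^m$ of dimension at most $j<m$ is a finite union of graphs of semialgebraic Lipschitz maps from subsets of $\mathbb R^j$ to $\mathbb R^{m-j}$, each in its own orthonormal coordinates. McShane's formula extends these maps to $\mathbb R^j$.

**(B)** [11, Theorem 1.1] For a nonempty closed semialgebraic set $E$ and an integer $r$, there is a smooth semialgebraic function $\rho$ on the complement of $E$ which is comparable to the distance to $E$ and satisfies $|{\rm D}^l\rho|\le C\rho^{1-l}$ for $l\le r$.

### 4.1 Estimates outside thin sets

The first lemma is a form of a known gradient estimate; compare [9, Corollary 2.2.2]. The next two adapt Gromov's device of differentiating along a selection of worst points [8].

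**Lemma 4.1.** *For a semialgebraic $\varphi:\mathbb R^j\to\mathbb R$, there are a thin set $E$ and a constant $C$ such that $\varphi$ is smooth outside $E$ and $R|\partial_l\varphi(u)|\le C|\varphi(u)|$ whenever the segment $u+[-R,R]e_l$ misses $E$.*

**Proof.** Choose $E$ so that, on each component of its complement, $\varphi$ is smooth and either identically zero or nowhere zero. In the second case, require also that each $\psi_l=\partial_l\varphi/\varphi$ and each $\partial_l\psi_l$ has constant sign.

Then $|\psi_l|$ is monotone on the segment, so $|\psi_l|\ge|\psi_l(u)|$ on one half of it. With $T=R|\psi_l(u)|$, the ratio $\max|\varphi|/\min|\varphi|$ on the segment is at least $e^T$. Suppose that $T$ is unbounded. The infimum of this ratio over the segments with $T\ge T_0$ is then a finite semialgebraic function of $T_0$ that is at least $e^{T_0}$. This is impossible. $\square$

If $\varphi$ is locally Lipschitz, applying the lemma to its derivatives gives a thin set $E$ such that, on bounded sets,
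$$|{\rm D}^l\varphi|\le Cd_E^{1-l}\qquad(1\le l\le r). \tag{4.1}$$

Call a $C^1$ map $\gamma$ on a ball of radius $R$ *steady* if each component, and each first partial derivative of a component, has oscillation at most the infimum of its absolute value. Integration along a diameter shows that, at every point of the ball,
$$R|\partial_l\gamma_i|\le{\rm osc}\,\gamma_i\le|\gamma_i|. \tag{4.2}$$
By Lemma 4.1, every semialgebraic map is steady on the balls $B(u,c\,d_E(u))$ for suitable $E$ and $c$.

**Lemma 4.2.** *Let $\Gamma\subset\mathbb R^j\times\mathbb R^N$ and $\sigma:\Gamma\to\mathbb R_+$ be semialgebraic, and let $c_0>0$. Suppose that $\sigma(u_0,\gamma(u_0))\ge c_0R$ for every steady $\gamma$ on a ball $B(u_0,R)$, $R\le1$, whose graph lies in $\Gamma$. Then $\sigma(u,z)\ge c\,d_E(u)$ on $\Gamma$ for some thin $E$ and $c>0$.*

**Proof.** Let $\sigma_0(u)=\inf_z\sigma(u,z)$ on the projection of $\Gamma$. Suppose that $\sigma_0$ vanishes on an open set $U$. For $u\in U$ and $\tau>0$, choose $\gamma(u,\tau)$ with $\sigma(u,\gamma(u,\tau))<\tau$. Apply Lemma 4.1 in $\mathbb R^{j+1}$ to the components of $\gamma$ and their derivatives.

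The part of the resulting thin set in $\{\tau>0\}$ has frontier of dimension less than $j$. So it misses a cylinder $B\times(0,\tau_0)$ with $B\subset U$. The maps $\gamma(\cdot,\tau)$ are then steady on one fixed ball for all small $\tau$, contrary to the hypothesis.

Hence $\{\sigma_0=0\}$ lies in a thin set. Outside it, choose $\gamma(u)$ with $\sigma(u,\gamma(u))\le2\sigma_0(u)$. Let $E$ contain this thin set and the boundary of the projection of $\Gamma$, and enlarge it so that $\gamma$ is steady on the balls $B(u,c\,d_E(u))$. The hypothesis gives $2\sigma_0\ge c_0c\,d_E$. $\square$

**Lemma 4.3.** *Let $\mathcal N$ be a semialgebraic $C^1$ manifold on which linear functions $(u,q)\in\mathbb R^j\times\mathbb R^{m-j}$ are local coordinates at every point. Let $W$ be semialgebraic and $C^r$ in these coordinates. Then there is a thin $E\subset\mathbb R^j$ such that, for $|\alpha|+|\beta|\le r$,*
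$$d_E(u)^{|\alpha|}\,|\partial_u^\alpha\partial_q^\beta W|\le C(1+|q|)^{|\alpha|}\sum_{l\le|\alpha|+|\beta|}|\partial_q^lW|\quad\text{on }\mathcal N .$$

**Proof.** Let $U$ be a derivative of $W$ of order less than $r$. Let $\Gamma$ be the graph of $U$ over $\{\partial_uU\ne0\}$, and put $\sigma=(|U|+|q||\partial_qU|)/|\partial_uU|$. Along a steady map $\gamma$ into $\Gamma$,
$$\partial_{u_l}U=\partial_l(U\circ\gamma)-\langle\partial_qU,\partial_l(q\circ\gamma)\rangle .$$
So (4.2) gives $\sigma\ge cR$. Lemma 4.2 yields $d_E|\partial_uU|\le C(|U|+|q||\partial_qU|)$. Now use induction on $|\alpha|$. $\square$

### 4.2 The inductive construction

Let $K$ be semialgebraic. Fix $r\ge2$ and a rational $\varepsilon\in(0,1)$. Put $\delta_i=2(1-\varepsilon)^{-i}-2$, so that $\delta_{i+1}=(\delta_i+2\varepsilon)/(1-\varepsilon)$. Assume that
$$(r-2)\delta_m<1. \tag{4.3}$$

Let $\mathbb B$ be the closed Euclidean unit ball. From now on, $Q$ stands for either $\mathbb B$ or $\mathbb B\cap K^\circ$. Call $k:\mathbb R^m\to\mathbb R$ *admissible* if it is even and semialgebraic and has a locally $\varepsilon$-Hölder gradient. With $N_Q$ the normal cone, define
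$$\Lambda_Q(k)=\{(x,y):\ x\in Q,\ y-\nabla k(x)\in N_Q(x)\}.$$
This set is homeomorphic to $\mathbb R^m$ through $(x,y)\mapsto x+y-\nabla k(x)$.

**Proposition 4.1.** *There is an admissible $k$ such that $k+C|\cdot|^2$ is convex on $\mathbb B$ and both sets $\Lambda_Q(k)$ are $C^{r-1}$ manifolds.*

We remove the singularities one dimension at a time, in the spirit of the flattening argument of [15]. The main point is that each dimension adds only about $2\varepsilon$ to the exponent in the derivative bounds.

**Proof.** At a point $(x,y)$, write $A\lesssim B$ for $A\le C(1+|y|)^CB$. An *$(s,\delta)$-chart* at this point is a $C^{r-1}$ embedding of an open subset of $\mathbb R^m$ onto a neighborhood in $\Lambda_Q(k)$ such that $\Psi=(x/s,y)$ satisfies, at the point,
$$|a|\lesssim|{\rm D}\Psi\,a|\ \ (a\in\mathbb R^m),\qquad|{\rm D}^l\Psi|\lesssim s^{-\delta(l-1)}\ \ (2\le l\le r-1).$$
The constants must not depend on the point or on $s$. After a linear change of parameter, we may take ${\rm D}\Psi$ to be an isometry at the point.

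We prove the following for $j=m-1,\dots,-1$, where dimension $-1$ means the empty set.

$({\rm H}_j)$ *There are an admissible $k$ and a closed set $Z$ with $\dim Z\le j$ such that:*

*(i) $\nabla^2k\succeq-Cd_Z^{\varepsilon-1}I$ on $\mathbb B$ outside a thin set;*

*(ii) both $\Lambda_Q(k)$ have an $(s,\delta_{m-1-j})$-chart at $(x,y)$ whenever $0<s\le d_Z(x)$.*

A generic line in a given direction meets a thin set in finitely many points. Since $k$ is $C^1$, a Hessian bound outside a thin set therefore gives the corresponding convexity along all segments. In particular, $({\rm H}_{-1})$ implies the proposition.

The statement $({\rm H}_{m-1})$ holds with $k=0$ and $Z$ the union of the boundaries of the two sets $Q$. Now assume $({\rm H}_j)$ with $j\ge0$, and write $\delta=\delta_{m-1-j}$ and $\delta'=\delta_{m-j}$. All estimates below are for bounded $x$.

*Step 1: the new function.* Enlarging $Z$ preserves (i) and (ii). By (A), we may assume that $Z$ is a finite union of Lipschitz graphs $M_i=\{v=\xi_i(u)\}$ over $\mathbb R^j$. The coordinates $x=(u,v)$ and $y=(w,q)$ depend on $i$. Put $d=d_Z(x)$ and $t_i=|v-\xi_i(u)|$.

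Take a thin $E_i^0$ for which $\xi_i$ satisfies (4.1). Take $\rho_i$ from (B), with $\rho_i=1$ if $E_i^0$ is empty. Let $\chi$ be a $C^r$ semialgebraic function equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define
$$k_i=\chi(t_i/\rho_i(u))\,t_i^{1+\varepsilon},\qquad k'=k+A\sum_ik_i,$$
where $k_i=0$ for $u\in E_i^0$, and $A>0$ is chosen in Step 2. We take the graphs and the functions $k_i$ in pairs exchanged by $x\mapsto-x$, so that $k'$ is even.

Outside $M_i$, the function $k_i$ is $C^r$ and
$$|{\rm D}^lk_i|\le Ct_i^{1+\varepsilon-l}\ \ (0\le l\le r),\qquad\nabla^2k_i\succeq-C(t_i+\rho_i)^{\varepsilon-1}I. \tag{4.4}$$
The first bound holds because $t_i\le2\rho_i$ on the support of $k_i$. It implies the second bound when $t_i\ge\rho_i$. When $t_i<\rho_i$, convexity of $|\cdot|^{1+\varepsilon}$ gives $\nabla^2k_i\succeq-Ct_i^\varepsilon|{\rm D}^2\xi_i|I$, which suffices. Thus $k'$ is admissible, and $\nabla^2k'\succeq-Cd^{\varepsilon-1}I$ on $\mathbb B$ outside a thin set.

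The set $\Lambda'=\Lambda_Q(k')$ is obtained from $\Lambda_Q(k)$ by adding $A\sum\nabla k_i(x)$ to $y$. For $0<s\le d$, this map and its inverse have bounded derivatives in the variables $(x/s,y)$. So $\Lambda'$ has $(s,\delta)$-charts for $0<s\le d$.

For $d\le s\le Cd^{1-\varepsilon}$, take the chart at scale $d$ and dilate its parameter by $s/d$. The derivative of order $l\ge2$ is then
$$\lesssim(s/d)^ld^{-\delta(l-1)}\lesssim d^{-(\delta+2\varepsilon)(l-1)}\lesssim s^{-\delta'(l-1)}.$$
Hence, for any fixed $C$,
$$\Lambda'\text{ has }(s,\delta')\text{-charts for }0<s\le Cd^{1-\varepsilon}. \tag{4.5}$$

We shall choose thin sets $E_i\supset E_i^0$ and put
$$Z'=\bigcup_i\{(u,\xi_i(u)):u\in E_i\},\qquad\Delta=d_{Z'}(x).$$
Then $\dim Z'<j$, and $d\le\Delta\le C(t_i+d_{E_i}(u))$ for every $i$. Where $d\ge c_1\Delta$, for a fixed $c_1>0$, we have already proved (i) and (ii) for $k'$ and $Z'$.

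Say that $x\in\mathbb B$ is *near* $M_i$ if $d<c_1\Delta$ and $M_i$ is a closest graph. For small $c_1$, such a point satisfies
$$d\le t_i\le Cd,\qquad\Delta\le Cd_{E_i}(u),\qquad t_i<\rho_i .$$
Below we enlarge the sets $E_i$ and decrease $c_1$ finitely many times, for both choices of $Q$. This preserves all earlier estimates. In Steps 2–5, $x$ is near $M_i$ and $d>0$. Dots denote tangent vectors.

*Step 2: vertical tangent vectors.* By (i) and the monotonicity of $N_Q$, tangent vectors to $\Lambda_Q(k)$ satisfy $\langle\dot y,\dot x\rangle\ge-Cd^{\varepsilon-1}|\dot x|^2$.

Suppose that $\dot u=0$. On passing to $\Lambda'$, the term $Ak_i$ adds at least $A\varepsilon t_i^{\varepsilon-1}|\dot v|^2$. By (4.4), the other terms subtract at most $CA\Delta^{\varepsilon-1}|\dot v|^2$. Choose $A$ large and then $c_1$ small. Tangent vectors to $\Lambda'$ then satisfy
$$\dot u=0\quad\Longrightarrow\quad\langle\dot q,\dot v\rangle\ge d^{\varepsilon-1}|\dot v|^2. \tag{4.6}$$

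*Step 3: lifts.* Put $\nu=y-\nabla k'(x)$ and $\tilde v=v-\xi_i(u)$. We claim that, after enlarging $E_i$, every $a\in\mathbb R^j$ has a *lift*, that is, a tangent vector to $\Lambda'$ with
$$\dot u=a,\qquad|\dot v|\le C|a|,\qquad|\dot y|\le C(\Delta^\varepsilon+|\nu|)|a|/\Delta. \tag{4.7}$$

Let $\Gamma$ consist of the vectors $(u,\tilde v,\nabla k'(x),\nu)$ for all $(x,y)\in\Lambda'$ with $x\notin Z$ and $u\notin E_i^0$. Let $R^*$ be the supremum of the $R\in(0,1]$ for which (4.7) is solvable for all $a$, with $R$ in place of $\Delta$ and a large fixed $C$. Set $R^*=0$ if there is no such $R$. Put $\sigma=\max\{t_i,R^*\}$.

Consider a steady map into $\Gamma$ on a ball of radius $R$, with $t_i<R$ at the center. By (4.2), the partial derivatives of the components of $\tilde v$ are at most one on the ball. So $x(u)$ has a bounded Lipschitz constant, and $\nabla k'(x(u))$ has oscillation at most $CR^\varepsilon$. Using (4.2) again gives $|\partial_ly|\le C(R^\varepsilon+|\nu|)/R$. Thus $R^*\ge R$ at the center.

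Hence Lemma 4.2 applies, and after enlarging $E_i$ we get $\max\{t_i,R^*\}\ge c\,d_{E_i}(u)$. For small $c_1$ this gives $R^*\ge c\Delta$, which proves the claim.

*Step 4: convexity and coordinates.* First let $Q=\mathbb B$, and let $x$ be an interior point around which $k'$ is $C^2$. Then $\nu=0$ and $\dot y=\nabla^2k'\dot x$. Write $\dot x=\dot x_0+\dot x_1$, where $\dot x_0$ comes from a lift of $\dot u$. By (4.6) and (4.7),
$$\langle\nabla^2k'\dot x,\dot x\rangle\ge\langle\nabla^2k'\dot x_0,\dot x_0+2\dot x_1\rangle\ge-C\Delta^{\varepsilon-1}|\dot x|^2 .$$
This proves (i) for $k'$ and $Z'$.

Now let $Q$ be either set. Along $\Lambda'$ we have $\langle\nu,\dot x\rangle=0$, so $\langle y,{\rm d}x\rangle={\rm d}k'$. Hence any two tangent vectors satisfy
$$\langle\dot y_1,\dot x_0\rangle=\langle\dot y_0,\dot x_1\rangle.$$
This holds first on the dense smooth part of the manifold and then everywhere by continuity.

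Let a tangent vector have $\dot u_1=0$. By (4.6), $|\dot v_1|\le d^{1-\varepsilon}|\dot q_1|$. Pairing it with a lift of $a=\dot w_1$ gives
$$|\dot w_1|\lesssim|\dot q_1|+|\dot v_1|/\Delta\lesssim d^{-\varepsilon}|\dot q_1|.$$
Every tangent vector is such a vector plus a lift. Therefore
$$|\dot x|/d+|\dot y|\lesssim d^{-\varepsilon}\,(|\dot u|/d+|\dot q|). \tag{4.8}$$
In particular, $(u,q)$ are local coordinates on $\Lambda'$.

Take a $(d,\delta)$-chart $\Psi$ with isometric derivative, and let $\Theta$ be the inverse of its component $(u/d,q)$. Put $\mu=d^{-\varepsilon}$ and $L=d^{-\delta}$. Then $|{\rm D}\Theta|\lesssim\mu$, and differentiating the inverse gives, inductively,
$$|{\rm D}^l\Theta|\lesssim\mu\sum_{a=2}^lL^{a-1}\mu^a(L\mu^2)^{l-a}\lesssim\mu(L\mu^2)^{l-1}.$$
The chain rule gives the same bound for $\Psi\circ\Theta$. With $s_0=d^{1-\varepsilon}$, we have $d\mu=s_0$ and $L\mu^2=s_0^{-\delta'}$. Hence
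$$|\partial_q^lv|\lesssim s_0^{1-(l-1)\delta'}\qquad(1\le l\le r-1). \tag{4.9}$$

*Step 5: derivatives along the graph.* Let $\kappa(u)=k'(u,\xi_i(u))$, and enlarge $E_i$ so that $\kappa$ satisfies (4.1). Let $\mathcal N$ be the part of $\Lambda'$ where $x\notin Z$, $u\notin E_i$ and $(u,q)$ are local coordinates. On $\mathcal N$, define
$$W=k'(x)-\kappa(u)-\langle q,\tilde v\rangle,\qquad\tilde w=w+{\rm D}\xi_i(u)^Tq-\nabla\kappa(u).$$
From $\langle y,{\rm d}x\rangle={\rm d}k'$ we get $\partial_qW=-\tilde v$ and $\partial_uW=\tilde w$. So $W$ is $C^r$ in $(u,q)$.

At points near $M_i$ we have $|W|+|\partial_qW|\lesssim d\le s_0$, and (4.9) bounds the higher $q$-derivatives. Enlarge $E_i$ according to Lemma 4.3. For $1\le l=|\alpha|+|\beta|\le r-1$, we obtain
$$
\Delta^{|\alpha|}|\partial_u^\alpha\partial_q^\beta\tilde v|+\Delta^{|\alpha|+1}|\partial_u^\alpha\partial_q^\beta\tilde w|\lesssim s_0^{1-(l-1)\delta'}. \tag{4.10}
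$$
The exponents on the right are positive by (4.3).

*Step 6: points on the graph.* Add to each $E_i$ the boundaries of the sets $\{u:(u,\xi_i(u))\in Q\}$ and $\{u:(u,\xi_i(u))\in M_{i'}\}$ for all $i'$. Let $(x_0,y_0)\in\Lambda'$ with $x_0\in M_i\setminus Z'$. In a neighborhood of $x_0$, we then have $Z=M_i\subset Q$, and every point of $\mathbb B$ is near $M_i$. Over $M_i$, the vector $\nu$ is normal to $M_i$, so $\tilde v=0$ and $\tilde w=0$.

We claim that $(u,q)$ is injective on the part of $\Lambda'$ over a small ball around $x_0$. By (4.6) for $Q=\mathbb B$, the function $k'(u,\cdot)$ is strongly convex there. So $(u,q)$ determines $v$. If $x\in M_i$, the equation $\tilde w=0$ determines $w$. If $x\notin M_i$, two values of $w$ would give a segment in $\Lambda'$ that contradicts (4.8).

By invariance of domain, $\Lambda'$ is locally the graph of a continuous map of $(u,q)$ on an open set. The functions $\tilde v$ and $\tilde w$ vanish where $d=0$ and satisfy (4.10) elsewhere. By (E), they are $C^{r-1}$, and (4.10) holds also where $d=0$.

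*Step 7: the remaining charts.* Let $x$ be near $M_i$, with $d\ge0$, and let $s>0$ satisfy $s_0\le s\le\Delta$. Parametrize $\Lambda'$ by $(u/s,q)$, using
$$v=\xi_i(u)+\tilde v,\qquad w=\nabla\kappa(u)-{\rm D}\xi_i(u)^Tq+\tilde w .$$
The parameters are components of $\Psi$, so $|{\rm D}\Psi\,a|\ge|a|$. By (4.1), the terms involving $\xi_i$ and $\kappa$ contribute $\lesssim1$ to ${\rm D}^l\Psi$. By (4.10), the other terms contribute
$$\lesssim s_0^{1-(l-1)\delta'}/s\le s^{-(l-1)\delta'}.$$
This is an $(s,\delta')$-chart. Smaller values of $s$ are covered by (4.5). Thus $({\rm H}_{j-1})$ holds. $\square$

### 4.3 The norm

**Theorem 4.1.** *Let $K\subset\mathbb R^m$ be a semialgebraic closed convex cone, let $r\ge2$ be an integer, and let $p>2+\frac52m(r-2)$. There is a semialgebraic norm, as close as desired to the Euclidean norm, such that ${\rm dist}(\cdot,K)$ is $C^r$ outside $K$ and every convex constraint with solvable $({\rm P_L})$ has growth order $p$. The constant in (1.1) does not depend on the constraint.*

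**Proof.** We may decrease $p$ slightly and assume that it is rational. Put $\varepsilon=1/(p-1)$. Condition (4.3) is trivial for $r=2$. For $r\ge3$, let $a=m/(p-2)$, so that $a<\frac2{5(r-2)}\le\frac25$. Since $(1-\varepsilon)^{-1}=1+1/(p-2)$, we have $\delta_m\le2(e^a-1)\le\frac52a$. So (4.3) holds.

Take $k$ from Proposition 4.1, normalized by $k(0)=0$. For small $\eta>0$, the function $\Phi=\frac12|\cdot|^2+\eta k$ is even and strongly convex on $\mathbb B$. Let $F_1$ and $F_2$ be the conjugates of its restrictions to $\mathbb B$ and to $\mathbb B\cap K^\circ$.

The graphs of $\nabla F_1$ and $\nabla F_2$ are the images of the sets $\Lambda_Q(k)$ under $(x,y)\mapsto(x+\eta y,x)$. They are $C^{r-1}$ manifolds and also graphs of Lipschitz maps. Hence $F_1$ and $F_2$ are $C^r$. Both vanish at zero, and Fenchel duality gives
$$F_2(z)=\min_{z'\in K}F_1(z-z').$$

The set $B=\{F_1\le\frac18\}$ is a symmetric semialgebraic convex body, and it tends to $\frac12\mathbb B$ as $\eta\searrow0$. Let $\|\cdot\|$ have unit ball $B$. Both required properties are invariant under scaling, so $\frac12\|\cdot\|$ will be the norm in the statement.

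We have $\{F_2\le\frac18\}=B+K$. For $z\notin K$, the number $\rho={\rm dist}(z,K)$ therefore solves $F_2(z/\rho)=\frac18$. On this level set, convexity gives $\langle\nabla F_2(z'),z'\rangle\ge\frac18$. By the implicit function theorem, the distance is $C^r$ outside $K$.

It remains to prove (1.1). Let $b\in\partial B$, $b'\in B$ and $\lambda=\nabla F_1(b)$. For small $\eta$, we have $|\lambda|\le\frac23$ and $b=\nabla\Phi(\lambda)$. Since $\nabla\Phi$ is $\varepsilon$-Hölder, every $|e|\le\frac13$ satisfies
$$F_1(b')\ge\langle b',\lambda+e\rangle-\Phi(\lambda+e)\ge F_1(b)+\langle b'-b,\lambda+e\rangle-C|e|^{1+\varepsilon}.$$
Take $e$ to be a small fixed multiple of $|b'-b|^{p-2}(b'-b)$. As $F_1(b')\le F_1(b)$, this gives
$$\langle\lambda,b-b'\rangle\ge c|b-b'|^p. \tag{4.11}$$

If $y^*=0$, then (1.1) is trivial. Otherwise, scale the convex set of feasible shifts so that $\|y^*\|=1$, and take $b=y^*$ and $b'=y/\|y\|$. Optimality gives $\langle\lambda,y-y^*\rangle\ge0$, so (4.11) yields $\|b'-y^*\|^p\le C(\|y\|-1)$. Also $\|y-b'\|=\|y\|-1$. Together these imply $\|y-y^*\|^p\le C(\|y\|^p-1)$. $\square$

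Proposition 2.1, Lemma 3.1 and Theorems 3.1 and 4.1 prove (1.2).

**Remark 4.1.** Let $g$ be $C^r$ and let the constraint be convex. By Lemma 2.1, the norm of Theorem 4.1 gives a convex $C^r$ infeasibility measure $\theta$. The problem with least violation in this norm is then to minimize $f(x)$ subject to the $C^{r-1}$ equation $\nabla\theta(x)=0$.

## 5 Discussions

The Lipschitz reformulation of [6] can be made smoother by changing the norm, and (1.2) gives the worst-case cost over semialgebraic cones. A $C^2$ measure is compatible with every growth order above two. From the third derivative on, the cost can be proportional to the dimension, even for one fixed affine constraint with a second-order cone representable cone.

Several questions remain. The coefficient of $m(r-2)$ in (1.2) is located only between $1$ and $\frac52$ for large $m$. Theorem 3.1 concerns growth in the shift, and it does not give a lower bound for error bounds stated in $x$ alone. The construction in Section 4 uses polynomial growth of semialgebraic functions, so it does not cover the exponential cone. It also gives no bound on the cost of evaluating the norm, and for an inconsistent constraint the least-violation set generally changes with the norm. Finally, it would be useful to know $p_r(K)$ for familiar nonsymmetric cones, such as moment cones and the doubly nonnegative cone.
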